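# On the Collusion Resistance of Finite Alphabet Fingerprints with Bounded Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how alphabet size and correlation between users limit the collusion resistance of additive fingerprints. We consider row-wise generated (Tardos-type) systems over a public alphabet of fixed size $l\ge3$, with bounded expected energy, a Gaussian host of sufficient variance, and arbitrary attacks under a mean-squared distortion constraint. For large coalition size $K$, for $M\ge K^4$ users and a fixed distortion level, the shortest secure system with uncorrelated fingerprints has length $\Theta\big(K^2(K/\log K)^{1/(l-2)}\log M\big)$. With polynomially many users, such fingerprints of length $N$ can therefore resist $N^{(l-2)/(2l-3)+o(1)}$ colluders and no more. We obtain matching bounds at every level of correlation, provided the permitted distortion is not too small. We also show that every tight frame over a fixed public alphabet is defeated by $O(N^{1/3})$ colluders, whatever the detector.

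## I. Introduction

A fingerprinting system gives each user a slightly different copy of a host signal, so that an illegal copy can be traced. Its main adversary is a coalition of users who combine their copies into a forgery. For a host of length $N$ and $M$ users, Kilian et al. [2] showed that Gaussian fingerprints resist on the order of $\sqrt{N/\log M}$ colluders. Ergun, Kilian and Kumar [3] showed that $O(\sqrt{N/\log N})$ colluders can overcome any system by averaging and adding noise.

Many designs in this model make different fingerprints as nearly uncorrelated as possible. This is the principle behind Gaussian, orthogonal [4], simplex [5] and equiangular tight frame (ETF) fingerprints [6], and it remains in use [7]. Etesami and Kiyavash [1] found that several such designs collapse when their entries come from a finite alphabet. Against Steiner ETFs and against uniform or ternary i.i.d. fingerprints, $O(\log N)$ colluders recover the host exactly. The binary codes of Tardos [8] resist far larger coalitions. Their codewords are strongly correlated, however, and the guarantee in [8] relies on the marking assumption.

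These results leave open whether the collapse is a defect of particular designs or an unavoidable cost of combining a finite alphabet with low correlation. We show that there is an unavoidable polynomial cost, and we find it up to constant factors for row-wise generated systems. Let $\rho$ bound the correlation and $D$ the distortion of the forgery, both relative to the fingerprint energy. Under the assumptions of Theorem II.2, the optimal length for $l\ge3$ letters and $K$ colluders is of order

$$
\frac{DK^2\log M}{\gamma},\qquad 
\gamma:=\max\Big\{\rho^{\frac1{l-1}},\ \Big(\frac{\log K}{K}\Big)^{\frac1{l-2}}\Big\}. \tag{1}
$$

For uncorrelated fingerprints with $3,4,5,\dots$ letters and polynomially many users, the largest tolerable coalition thus has exponent $\frac13,\frac25,\frac37,\dots$ in $N$. No fixed alphabet attains the Gaussian order unless the correlation stays bounded away from zero. To our knowledge, no earlier attack improved polynomially on averaging for this whole class. Nor do we know of earlier uncorrelated fingerprints over an alphabet of fixed size that provably resist polynomially many colluders under arbitrary attacks.

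Several of our tools are borrowed. Hiding an insensitive statistic in noise is the method of [3] and of differential privacy, where heavy-tailed noise [14] and Lipschitz extensions [15] also appear. The extension formula we use is McShane's [16]. Secret row distributions and their $\sin^2$ parametrization are due to Tardos [8], and the associated spherical geometry appears in [11], [12]. Our detector follows the joint decoders of Moulin [9] and Amiri and Tardos [10], with an accusation rule resembling the posterior marginals of [13]. The new ingredients are a multiscale inequality for paths of distributions (Lemma III.1) and a code with geometrically spaced letters that matches the resulting attack.

Section II gives the model and the main theorem, and Section III constructs the attack. Sections IV and V treat tight frames and random fingerprints. Section VI presents the matching code, and Section VII concludes. The longer proofs are collected in the Appendix.

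Vectors and matrices are in boldface, and logarithms are natural. Unless stated otherwise, $c$, $C$ and $K_0$ denote positive constants that depend only on $l$ and may change between occurrences.

## II. Problem Setup

User $j\in\{1,\dots,M\}$ receives the copy
$$\mathbf q_j=\mathbf s+\mathbf f_j\in\mathbb R^N,$$
where $\mathbf s$ is the host and $\mathbf f_j$ is the $j$th column of a secret matrix $\mathbf F=[f_{i,j}]$. The entries of $\mathbf F$ lie in a public alphabet $\Xi\subset\mathbb R$ of at most $l$ letters, chosen by the designer. For a probability law $p$, write $m(p)$ for its mean and $\sigma(p)^2$ for its uncentered second moment. The point mass at $x$ is $\delta_x$.

**Definition II.1.** A system is *row-wise generated* if a secret key, drawn from an arbitrary public distribution, determines laws $p_1,\dots,p_N$ on $\Xi$, and given the key the entries $f_{i,j}\sim p_i$ are independent. It is *$\rho$-admissible* if, for $j\ne j'$,

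$$
\mathbb E\|\mathbf f_j\|^2=\mathbb E\sum_i\sigma(p_i)^2\le N,\qquad
\mathbb E\langle \mathbf f_j,\mathbf f_{j'}\rangle=\mathbb E\sum_i m(p_i)^2\le\rho N. \tag{2}
$$

Row-wise generation covers i.i.d. fingerprints, Tardos codes and the time-sharing codes of [10], [11]. The case $\rho=0$ is that of uncorrelated fingerprints.

A coalition may compute its forgery $\mathbf y\in\mathbb R^N$ from its copies by any randomized rule. The forgery is *acceptable* if $\|\mathbf y-\mathbf s\|^2\le DN$. The detector knows $\mathbf y$, $\mathbf s$, $\mathbf F$ and the key, and it either accuses one user or abstains. It *errs* if it accuses an innocent user, or if it abstains on an acceptable forgery. The system is *$K$-secure* if the error probability is at most $1/2$ for every coalition of at most $K$ users and every attack.

Tracing is impossible if the host is known in advance. We therefore take its entries to be i.i.d. $\mathcal N(0,\varsigma^2)$ with $\varsigma^2\ge256D$, independent of the key and of $\mathbf F$. Only the code construction uses this assumption. Our attacks work for every host.

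**Theorem II.2.** *Fix $l\ge3$. Let $0\le\rho\le1$, $K\ge K_0$, $M\ge K^4$ and $D\ge C\gamma$, with $\gamma$ as in (1). The least length $N^*$ of a $K$-secure, $\rho$-admissible, row-wise generated system with at most $l$ letters satisfies*
$$
c\,\frac{DK^2\log M}{\gamma}\ \le\ N^*\ \le\ C\,\frac{DK^2\log M}{\gamma}.
$$

The lower bound is Theorem V.1, and the upper bound is derived in Section VI. For $\rho=0$, fixed $D>0$ and $M=N^a$ with fixed $a\ge2$, the largest coalition that can be resisted has size
$$
\Theta\Big(\big(N^{l-2}/\log^{l-3}N\big)^{1/(2l-3)}\Big).
$$

The uncorrelated binary case is degenerate. Two letters support at most one mean-zero law, and the attack of [1] then misses $s_i$ only when every colluder holds the rarer letter. Hence $\log_2N+O(1)$ colluders recover the host.

## III. Attack Strategy

With three or more letters, the designer can prevent exact recovery of the host.

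**Example 1.** *Let $\Xi=\{0,t,-Kt\}$. Under $\delta_0$, all $K$ copies of a coordinate equal $s_i$. Under the mean-zero law on $\{t,-Kt\}$, they all equal $s_i+t$ with probability at least $1/e$. Comparing copies cannot distinguish these situations. Any estimate that commutes with translations therefore has errors in the two cases that differ by $t$.*

Our attackers accept such errors and look for an estimate that depends as little as possible on any single copy. Pad $\Xi$ to exactly $l\ge3$ letters, fix $\epsilon\in(0,1]$, and put $\lambda=\epsilon^{l-2}$.

Identify a finitely supported law $\mu$ on $\mathbb R$ with the unit vector $\sqrt\mu$, and measure distance by the angle
$$d(\mu,\mu')=\arccos\sum_x\sqrt{\mu(x)\mu'(x)}.$$
Write $\mu-s$ for the translate of $\mu$ by $-s$. Call $s$ a *candidate* for $\mu$ if $\mu-s$ is supported on $\Xi$. For a law $p$ on $\Xi$ and a candidate $s$, define

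$$
w(p)=\sigma(p)+\frac{|m(p)|}{\epsilon\lambda},\qquad
W(\mu,s)=\sigma(\mu-s)+\min_{p:\ d(p,\mu-s)\le\lambda}w(p),
$$

where the minimum is over laws on $\Xi$. Informally, $W(\mu,s)$ measures the energy and correlation that the designer must spend to make the observation $\mu$ plausible with host $s$. Let $W(\mu)$ be the minimum of $W(\mu,s)$ over candidates.

A *path* $\Gamma=(\mu_u)$ is a finite concatenation of shortest great-circle arcs, parametrized by length, in which every $\mu_u$ has a candidate. Paths of length zero are allowed. Its cost is $\operatorname{cost}(\Gamma)=\int W(\mu_u)\,du$.

**Lemma III.1.** *There is a constant $C_*$, depending only on $l$, with the following property. If $\Gamma$ is a path from $\mu$ to $\mu'$, and $s,s'$ are candidates for $\mu,\mu'$ respectively, then*
$$
|s-s'|\le C_*\epsilon\,\big(W(\mu,s)+\operatorname{cost}(\Gamma)+W(\mu',s')\big).
$$

*Proof.* See the Appendix.

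Put $\eta=C_*\epsilon$ and define the estimate
$$
g(\mu)=\inf\big\{s'+\eta\operatorname{cost}(\Gamma)+\eta W(\mu',s')\big\}. \tag{3}
$$
The infimum is over paths $\Gamma$ from $\mu$ to any $\mu'$, and over candidates $s'$ for $\mu'$. This function commutes with translations. For every candidate $s$ of $\mu$ and every path $\Gamma$ from $\mu$ to $\mu'$,
$$
|g(\mu)-s|\le\eta W(\mu,s),\qquad |g(\mu)-g(\mu')|\le\eta\operatorname{cost}(\Gamma). \tag{4}
$$
The first inequality follows from the trivial path in one direction and from Lemma III.1 in the other. The second follows by concatenating paths. We apply $g$ to a $K$-tuple through its empirical law, so the attackers need a table of at most $(K+1)^l$ values.

**Theorem III.2.** *Let $l\ge3$, $K\ge K_0$ and $(\log K/K)^{1/(l-2)}\le\gamma\le1$. For every alphabet $\Xi$ of at most $l$ letters, there is a symmetric function $g$ on the $K$-tuples contained in translates of $\Xi$ that commutes with translations and has the following property. Let $p$ be any law on $\Xi$, let $\mathbf v\sim p^{\otimes K}$, and obtain $\mathbf v'$ by resampling the first entry. Then*
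$$
\mathbb E\,g(\mathbf v)^2+K^2\,\mathbb E\big(g(\mathbf v)-g(\mathbf v')\big)^2
\le C\big(\gamma\,\sigma(p)^2+\gamma^{2-l}m(p)^2\big). \tag{5}
$$

*Proof.* See the Appendix.

For the sample mean and a mean-zero law, the left side of (5) is about $2\sigma(p)^2$. The function $g$ gains a factor of order $\gamma$ for all mean-zero laws on $\Xi$ simultaneously.

Colluders $j_1,\dots,j_K$ output
$$
y_i=g(q_{i,j_1},\dots,q_{i,j_K})+\frac{\sqrt D}{10}\,z_i, \tag{6}
$$
where the $z_i$ are i.i.d. with density $\frac2\pi(1+z^2)^{-2}$. This density has mean zero and variance one.

## IV. Attack on Tight Frames

A tight frame whose columns have energy $N$ satisfies $\mathbf F\mathbf F^T=M\mathbf I$. This includes orthogonal bases, regular simplices and all real ETFs. No row of such a matrix has large energy, which permits a simpler attack.

In each coordinate, the colluders split their copies into $k\approx24\log N$ equal blocks and let $\hat s_i$ be the median of the block averages. For a threshold $\theta$ of order $\sqrt{k/K}$, they compute
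$$
\varphi(x)=\int_0^x\mathbb I\{\operatorname{dist}(u,\Xi)\le2\theta\}\,du,\qquad
g_i=\hat s_i+\frac1K\sum_{n=1}^K\varphi(q_{i,j_n}-\hat s_i). \tag{7}
$$
They then add Gaussian noise of variance $D/100$. Whenever $|\hat s_i-s_i|\le2\theta$, the value $g_i$ is what averaging would give if each fingerprint entry $f$ had been replaced by the small number $\varphi(f)$.

**Theorem IV.1.** *For every $D>0$ there is a constant $C_D$ such that the following holds for every fixed $l$, all sufficiently large $N$, and all $M\ge N$. Let $\mathbf F$ be a deterministic or random matrix over a public alphabet of at most $l$ letters, with $\|\mathbf F\|_{\rm op}^2\le2M$. A coalition formed by at most $C_D(l^2N)^{1/3}$ independent uniform draws of users can make any detector err with probability at least $0.9$.*

*The exponent $1/3$ is optimal for this class of matrices, already when $l=3$ and $M=N^3$.*

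*Proof.* See the Appendix.

Thus no ETF over a public alphabet of fixed size resists on the order of $\sqrt N$ colluders, however it is constructed.

## V. Attack on Random Fingerprints

We now apply the attack (6), with $\gamma$ as in (1).

**Theorem V.1.** *Let $l\ge3$, $0\le\rho\le1$, $K\ge K_0$, $M\ge K^4$ and $D\ge C\gamma$. Consider a $\rho$-admissible row-wise generated system with at most $l$ letters and length*
$$N\le cDK^2\log M/\gamma.$$
*If a uniformly random coalition of $K$ users performs the attack (6), then every detector errs with probability at least $3/4$.*

*Proof.* See the Appendix.

Without row-wise generation, the same attack still shields almost every colluder.

**Theorem V.2.** *Let $l,\rho,K,M,D$ be as in Theorem V.1. Let $\mathbf F$ be any matrix over $\Xi$ with*
$$\frac1M\sum_j\|\mathbf f_j\|^2\le N,\qquad \Big\|\frac1M\sum_j\mathbf f_j\Big\|^2\le\rho N.$$
*Suppose $K$ independently and uniformly drawn users perform the attack (6). The forgery is acceptable with probability at least $0.9$. For any detector that lists $K$ suspects, the expected fraction of the draws that appear on its list is at most*
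$$\frac{C}{\log M}\Big(1+\frac{\gamma N}{DK^2}\Big).$$

*Proof.* See the Appendix.

## VI. Fingerprints That Match the Attack

### A. Construction

Example 1 creates an ambiguity about the host by means of one rare, large letter. Using that letter in many rows costs a great deal of energy. We instead approach it through letters of geometrically increasing size, and use each in geometrically fewer rows.

Put $r=l-2\ge1$ and choose $R\ge1$ with $R^r\le K$. Let
$$t=R^{-1/2},\qquad \Xi=\{0,\ t,\ -tR,\ -tR^2,\dots,-tR^r\}.$$
Let $\pi_0=\delta_0$ and $\pi_{r+1}=\delta_t$. For $1\le k\le r$, let $\pi_k$ be the mean-zero law on $\{t,-tR^k\}$, which gives the negative letter probability $1/(1+R^k)$.

For $0\le k\le r$, *stage* $k$ consists of the laws
$$
\cos^2\!\Big(\frac{\pi a}{2n_k}\Big)\pi_k+\sin^2\!\Big(\frac{\pi a}{2n_k}\Big)\pi_{k+1},\qquad a=0,\dots,n_k.
$$
Its *edges* are the $n_k$ pairs of consecutive laws. The number of edges and the total weight of the stage are
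$$n_k=\big\lceil2\sqrt{KR^{-k}}\big\rceil,\qquad \Omega_k=R^{-k}/(2l).$$
There is one exception. If
$$R^r\log R\ge2K, \tag{8}$$
we take $n_r=1$ and $\Omega_r=R^{1-r}/(2l)$.

Each row independently selects an edge $e$ of stage $k$ with probability $\omega_e=\Omega_k/n_k$, and takes one of the edge's two laws as $p_i$ by a fair coin. With the remaining probability, which is at least $1/2$, the row is *blank*, meaning that $p_i=\delta_0$. A row that selects $\delta_t$ is also made blank. These choices form the key.

### B. Detector

For an edge $e=(p,p')$, let $P=p^{\otimes K}$ and $P'=p'^{\otimes K}$. With the convention $0/0=0$, define
$$
u_e=\frac{P'-P}{P'+P},\qquad B_e=\sum_{\mathbf v\in\Xi^K}\frac{2P(\mathbf v)P'(\mathbf v)}{P(\mathbf v)+P'(\mathbf v)},\qquad S=\sum_e\frac1{\omega_eB_e^2}.
$$
Blank rows have statistic $\Phi_i=0$. Any other row, with selected edge $e$, has statistic
$$
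\Phi_i(\mathbf v)=\frac{2}{\omega_eB_e}\Big(u_e(\mathbf v)-\mathbb E_{p_i^{\otimes K}}u_e\Big).
$$
For a set $\mathcal A$ of at most $K$ users, let $\Phi_i(\mathcal A)$ be the expectation of $\Phi_i$ when $|\mathcal A|$ arguments are the entries $f_{i,j}$, $j\in\mathcal A$, and the others are drawn independently from $p_i$.

Let $\psi(z)$ be $z/(4\sqrt D)$ clipped to $[-1,1]$. Put $\tau=t/(4\sqrt D)$ and $\kappa=\tau/(32S)$. The detector computes
$$
Z_{\mathcal A}=\prod_{i=1}^N\big(1+\kappa\,\psi(y_i-s_i)\,\Phi_i(\mathcal A)\big),\qquad
Z=\sum_{|\mathcal A|\le K}M^{-4|\mathcal A|}Z_{\mathcal A}.
$$
Let $Z(j)$ be the part of the sum $Z$ coming from sets that contain $j$. The detector accuses the first user with $Z(j)\ge Z/(2M)$, and abstains if there is none.

**Theorem VI.1.** *Let $l\ge3$, $1\le R^{l-2}\le K\le M$ and $D\ge1/R$, with the host as in Section II. The system above is $R^{-(l-1)}$-admissible, and it is $0$-admissible if (8) holds. If*
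$$N\ge2\cdot10^6\,l^2DRK^2\log M,$$
*its error probability is at most $3/M^2$ for every coalition of at most $K$ users and every attack.*

*Proof.* See the Appendix.

To obtain the upper bound in Theorem II.2, let $R_0$ solve $R_0^r\log R_0=2K$. For large $K$ we have $R_0^r\le K$ and $R_0=\Theta((K/\log K)^{1/r})$. Take $R=\min\{R_0,\rho^{-1/(l-1)}\}$. The system is then $\rho$-admissible and $R=\Theta(1/\gamma)$, as required.

Theorem VI.1 also allows the alphabet to grow. Taking $r=\lfloor\frac12\log K\rfloor$ and $R=K^{1/r}$ gives, for $D\ge1$, uncorrelated fingerprints with $O(\log K)$ letters and length $O(DK^2\log^2K\log M)$.

## VII. Conclusion

For row-wise generated fingerprints over a public alphabet of fixed size, and in the range of Theorem II.2, the cost of low correlation is a factor $\Theta(1/\gamma)$ in length. Three letters suffice to avoid the logarithmic collapse found in [1], and each further letter improves the exponent. Tight frames over a fixed alphabet cannot pass the exponent $1/3$.

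Some questions remain. Our detector sums over $M^{O(K)}$ sets, and we have not found an efficient replacement. For arbitrary matrices, Theorem V.2 does not exclude catching a small fraction of the coalition. The example showing that $1/3$ is optimal in Theorem IV.1 satisfies the norm bound but is not a tight frame, so exact ETFs may be weaker still.

## Appendix

### Proof of Lemma III.1

Write $\|h\|_\mu^2=\mathbb E_\mu h^2$ and $d=d(\mu,\mu')$. Since $\|\sqrt\mu-\sqrt{\mu'}\|\le d$, the Cauchy–Schwarz inequality gives
$$
|\mathbb E_\mu h-\mathbb E_{\mu'}h|\le\min\big\{d(\|h\|_\mu+\|h\|_{\mu'}),\ \ 2d\|h\|_\mu+d^2\|h\|_\infty\big\}. \tag{9}
$$
In particular, along a path, $|\frac{d}{du}\mathbb E_{\mu_u}h|\le2\|h\|_{\mu_u}$.

*Step 1: Reduction to short paths.* It suffices to treat paths of length at most $L_0=1/(2\sqrt l)$. Cut a longer path into pieces with lengths in $[L_0/4,L_0/2]$. In each piece choose a point where $W$ is at most $4/L_0$ times the cost of the piece, together with a minimizing candidate. Apply the result for short paths between consecutive chosen points, including the two endpoints, and sum. The constant grows by a factor of at most $1+8/L_0$.

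*Step 2: Normalization.* The initial law $\mu_0=\mu$ has an atom of mass at least $1/l$. Translate the path and its candidates so that this atom is at $0$. The path is short, so $\mu_u(0)\ge1/(4l)$ for all $u$. Thus every candidate $s^*$ of $\mu_u$ lies in $-\Xi$. Writing $W^*=W(\mu_u,s^*)$, we also have
$$
|s^*|\le2\sqrt l\,W^*,\qquad \sigma(\mu_u)\le3\sqrt l\,W^*. \tag{10}
$$
If $W(\mu,s)+\operatorname{cost}(\Gamma)+W(\mu',s')=0$, then $s=s'=0$ and we are done. Otherwise, rescale the alphabet and the path so that this sum equals $1$. Then $t:=|s-s'|\le2\sqrt l$, and
$$\mathbb E_{\mu_u}|x|\le\sigma(\mu_0)+2\int\sigma(\mu_v)\,dv\le6\sqrt l.$$
Apply the first bound in (9) to $\mu_u-s^*$ and the minimizer $p$ in the definition of $W^*$. This gives
$$|m(\mu_u)-s^*|\le|m(p)|+\lambda\big(\sigma(p)+\sigma(\mu_u-s^*)\big)\le\lambda W^*.$$
With $A=7\sqrt l$, it follows that
$$\lambda W^*\le1\quad\Longrightarrow\quad|s^*|\le A. \tag{11}$$

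We must show that $t\le C\epsilon$. Suppose instead that $t>0$ and that $\alpha:=(\epsilon/t)^{l-2}$ is smaller than a constant, depending only on $l$, to be fixed at the end. In particular $\epsilon\le t$.

*Step 3: Clipped means.* Order the letters by absolute value, denote these values by $b_1\le\dots\le b_l$, and set $b_{l+1}=\infty$. Let $\Xi_j$ consist of the first $j$ letters, and let $j_0$ be the number of letters of absolute value at most $A$. Both $-s$ and $-s'$ are such letters, so $j_0\ge2$.

For $j_0\le j\le l$, let $\Pi_j$ be the nearest-point projection onto the convex hull of $\Xi_j-\Xi_{j_0}$. This interval contains $0$. Define
$$
h_j(u)=\mathbb E_{\mu_u}\Pi_j,\quad T_j=\max\{t,\ \max h_j-\min h_j\},\quad V_j=\max_u\mathbb E_{\mu_u}\Pi_j^2,\quad r_j=\|\Pi_j\|_\infty.
$$
Since $|\Pi_j(x)|\le|x|$, we have $t\le T_j\le12\sqrt l$.

Let $s^*$ be a candidate of $\mu_u$ with $|s^*|\le A$. Then $\Pi_j$ fixes $\Xi_j+s^*$. Every letter outside $\Xi_j$ has absolute value at least $b_{j+1}>A$. Hence, for all $\xi\in\Xi$,
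$$|\Pi_j(\xi+s^*)-(\xi+s^*)|\le2\xi^2/b_{j+1}. \tag{12}$$
Average (12) under the minimizer $p$, and use the second bound in (9) to pass from $p+s^*$ to $\mu_u$. This yields
$$
|h_j(u)-s^*|\le\frac{2W^{*2}}{b_{j+1}}+\epsilon\lambda W^*+2\lambda\sqrt{V_j}+\lambda^2r_j. \tag{13}
$$

*Step 4: Induction over the letters.* Put $\beta_j=t^{5-2j}$. Because $t\le C$, for $2\le j\le l$ we have
$$\beta_j/t\ge c,\qquad \lambda\sqrt{\beta_j/t}\le C\alpha. \tag{14}$$
Consider the statement
$$r_j\le C\beta_j,\qquad V_j\le C\beta_jT_j. \tag{15}$$
It holds for $j=j_0$. Indeed, if $j_0=2$, the clipping interval is $[-t,t]$ and $\beta_2=t$. If $j_0\ge3$, then $r_j\le2A$ and $V_j\le4A^2$, while $\beta_j\ge c$ and $\beta_jT_j\ge t^{6-2j}\ge c$.

We show that (15) for $j$ implies both $j<l$ and (15) for $j+1$. First we find a time $u$ and a candidate $s^*$ of $\mu_u$ such that
$$|h_j(u)-s^*|\ge\frac{T_j}{8l},\qquad W^{*2}\le\frac{C\beta_j}{t}. \tag{16}$$

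If the range of $h_j$ has length less than $t/2$, then $T_j=t$. At one endpoint of the path, $h_j$ is at distance at least $t/4$ from the given candidate $s$ or $s'$. There $W^*\le1$, so (16) follows from (14).

Otherwise the range has length at least $T_j/2$. Let $U$ be the set of times at which $h_j$ is at distance at least $T_j/(8l)$ from $-\Xi$. Its image $h_j(U)$ has measure at least $T_j/2-T_j/4=T_j/4$. Since $h_j$ is $2\sqrt{V_j}$-Lipschitz, $U$ has measure at least $T_j/(8\sqrt{V_j})$. The path costs at most $1$, so some $u\in U$ satisfies
$$W(\mu_u)^2\le64V_j/T_j^2\le C\beta_j/t.$$
A minimizing candidate at this time gives (16).

By (14) and (16), $\lambda W^*\le C\alpha$. For small $\alpha$, (11) shows that (13) applies. By (14) and (15), each of the last three terms in (13) is at most $C\alpha T_j$. For small $\alpha$ we obtain
$$\frac{T_j}{16l}\le\frac{2W^{*2}}{b_{j+1}}.$$
Thus $b_{j+1}$ is finite, so $j<l$, and
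$$b_{j+1}T_j\le C\beta_j/t=C\beta_{j+1}t. \tag{17}$$
In particular, $r_{j+1}\le2b_{j+1}\le C\beta_{j+1}$.

It remains to bound $V_{j+1}$. Adding one letter extends the clipping interval at no more than one end. Therefore $\chi=\Pi_{j+1}-\Pi_j$ has constant sign, and $\mathbb E_{\mu_u}|\chi|=|h_{j+1}(u)-h_j(u)|$ varies by at most $T_j+T_{j+1}$ along the path. Also $|\chi(x)|\le|x-\Pi_j(x)|$, so (12) with $s^*=s$ gives $\mathbb E_{\mu_0}|\chi|\le2/b_{j+1}$. As $|\chi|\le2b_{j+1}$,
$$
V_{j+1}\le2V_j+4b_{j+1}\Big(\frac2{b_{j+1}}+T_j+T_{j+1}\Big).
$$
By (14), (15) and (17), each of $2V_j$, $8$ and $4b_{j+1}T_j$ is at most $C\beta_j/t=C\beta_{j+1}t$. The remaining term is at most $C\beta_{j+1}T_{j+1}$. This proves (15) for $j+1$.

There are fewer than $l$ steps, and their constants do not depend on $\alpha$. We can therefore fix one threshold for $\alpha$ that serves all of them. The induction then reaches $j=l$ and yields $l<l$, a contradiction. ∎

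### Proof of Theorem III.2

Take $\epsilon=C_1\sqrt\gamma$, with $C_1$ large in terms of $l$. If $\epsilon>1$, then $\gamma\ge c$ and the sample mean satisfies (5). Otherwise use (3), and note that $\lambda\ge C_1\sqrt{\log K/K}$.

Let $\nu,\nu'$ be the empirical laws of $\mathbf v,\mathbf v'$. Let $G$ be the event that both lie within distance $\lambda$ of $p$.

*Outside $G$.* By the method of types, a given empirical law $\nu$ has probability at most $e^{-K\,\mathrm{KL}(\nu\|p)}$. Jensen's inequality gives
$$\mathrm{KL}(\nu\|p)\ge-2\log\cos d(\nu,p)\ge d(\nu,p)^2.$$
There are at most $(K+1)^l$ types, and changing one entry moves a type by at most $\arccos(1-1/K)\le2/\sqrt K$. Hence, conditionally on the value of any one of the $K+1$ sampled entries, $G^c$ has probability at most
$$2(K+1)^le^{-K(\lambda-2/\sqrt K)^2}\le K^{-4},$$
provided $C_1$ is large. It follows that
$$\mathbb E\big[(\sigma(\nu)^2+\sigma(\nu')^2)\mathbb I_{G^c}\big]\le2K^{-4}\sigma(p)^2.$$
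Using $\nu$ itself in the minimum defining $W(\nu,0)$, (4) gives $|g(\nu)|\le C\sigma(\nu)/\lambda\le C\sqrt K\sigma(\nu)$, and likewise for $\nu'$. So $G^c$ contributes at most $C\sigma(p)^2/K\le C\gamma\sigma(p)^2$ to (5).

*On $G$.* The shortest arc from $\nu$ to $\nu'$ stays within distance $\lambda$ of $p$, since spherical caps of radius at most $1$ are convex. Its laws are supported on $\Xi$. Their square roots are combinations of $\sqrt\nu$ and $\sqrt{\nu'}$ with coefficients in $[0,1]$, so along the arc $\sigma\le\sigma(\nu)+\sigma(\nu')$. With $d=d(\nu,\nu')$, (4) gives
$$
|g(\nu)|\le\eta\big(\sigma(\nu)+w(p)\big),\qquad
|g(\nu)-g(\nu')|\le\eta\big(\sigma(\nu)+\sigma(\nu')+w(p)\big)\,d.
$$
Let $n$ and $n'$ count the entries among $v_2,\dots,v_K$ that equal $v_1$ and $v_1'$ respectively. Then
$$d^2\le3\|\sqrt\nu-\sqrt{\nu'}\|^2\le\frac3K\Big(\frac1{n+1}+\frac1{n'+1}\Big)\le\frac6K.$$
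A binomial variable $X$ with parameters $(k,a)$ satisfies $\mathbb E(X+1)^{-1}\le1/((k+1)a)$. Summing over letters gives $\mathbb E[d^2\mid v_j]\le C/K^2$ for every $j\ge2$.

Now expand $\sigma(\nu)^2=\frac1K\sum_jv_j^2$. Use the last bound for $j\ge2$ and $d^2\le6/K$ for $j=1$. This gives $\mathbb E[\sigma(\nu)^2d^2]\le C\sigma(p)^2/K^2$, and the same holds for $\nu'$. Therefore $G$ contributes to (5) at most
$$C\eta^2w(p)^2\le C\big(\gamma\sigma(p)^2+\gamma^{2-l}m(p)^2\big).\qquad∎$$

### Proof of Theorem IV.1

Condition on $\mathbf F$, the host and any key. Let $k$ be the least odd integer above $24\log N$. Let $K$ be the least multiple of $k$ above $C'(l^2N)^{1/3}$, and put $\theta=a\sqrt{k/K}$. The constants $a\ge3$ and $C'$ will depend only on $D$.

Draw $j_0,j_1,\dots,j_K$ independently and uniformly. Let $\mathbf g$ be given by (7), and let $\mathbf g'$ be the same vector computed with $j_0$ in place of $j_1$.

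The norm bound implies that every row has mean square at most $2$. It also implies that the row means $m_i$ satisfy $\sum_im_i^2=\|\mathbf F\mathbf 1\|^2/M^2\le2$. Call a row *exceptional* if $|m_i|>\theta$. There are at most $2/\theta^2$ such rows.

By Chebyshev's inequality, a block average misses $s_i+m_i$ by more than $\theta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}\le N^{-3}$. Thus, except with probability $2N^{-2}$, every median in both computations is within $\theta$ of $s_i+m_i$. On this event $|g_i-s_i|\le|m_i|+(4l+1)\theta$, so $\|\mathbf g-\mathbf s\|^2=o(N)$. The forgery is therefore acceptable with probability $1-o(1)$.

For $f\in\Xi$ and $|x|\le2\theta$, we have $\varphi(f-x)=\varphi(f)-x$. On the same event, every nonexceptional row consequently satisfies
$$g_i=s_i+\frac1K\sum_{n=1}^K\varphi(f_{i,j_n}),\qquad |g_i-g_i'|\le\frac{4l\theta}K.$$

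The maps $\varphi$ and $z\mapsto z+\varphi(x-z)$ are $1$-Lipschitz. So in every row, $|g_i-g_i'|\le2k|f_{i,j_1}-f_{i,j_0}|/K$. The exceptional rows thus contribute at most $32k/(a^2K)$ to $\mathbb E\|\mathbf g-\mathbf g'\|^2$. By Markov's inequality, except with probability $\frac1{20K}+2N^{-2}$,
$$
\|\mathbf g-\mathbf g'\|^2\le\frac{640k}{a^2}+\frac{16l^2a^2kN}{K^3}\le\frac D{100}\cdot\frac{\log M}{12}.
$$
The last step holds if we choose first $a$ and then $C'$ large enough.

When this bound holds, the likelihood ratio of the two noisy forgeries has second moment $\exp(100\|\mathbf g-\mathbf g'\|^2/D)\le M^{1/12}$. The forgery built from $\mathbf g'$ is independent of $j_1$, so it leads to the accusation of $j_1$ with probability at most $1/M$. By Cauchy–Schwarz, the actual forgery does so with probability at most
$$\frac1{20K}+2N^{-2}+M^{-11/24}.$$
The same argument applies to each colluder. Since $K=O(N^{1/3})$ and $M\ge N$, a colluder is accused with probability at most $1/20+o(1)$. This proves the first claim.

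For optimality, apply Theorem VI.1 with $l=3$, $R\log R=2K$ and $M=N^3$. It gives error at most $3/M^2$ for some $K=\Theta(N^{1/3})$. Given the key, the entries are independent and have mean zero, second moment at most $1$ and magnitude at most $\sqrt K$. Hence
$$
\mathbb E\big\|\mathbf F\mathbf F^T/M-\operatorname{diag}(\sigma(p_i)^2)\big\|_{\rm Frob}^2\le(N^2+NK)/M\to0.
$$
So $\|\mathbf F\|_{\rm op}^2\le2M$ with probability $1-o(1)$. Conditioning the system on this event multiplies every error probability by at most $1+o(1)$. ∎

### Proof of Theorem V.1

Let $\mathfrak n$ be the noise density in (6). For every real $x$,
$$
\int \mathfrak n(z)^{3/2}\,\mathfrak n(z+x)^{-1/2}\,dz=\frac2\pi\int\frac{1+(z+x)^2}{(1+z^2)^3}\,dz\le1+x^2. \tag{18}
$$
Choose distinct users $j_0,j_1,\dots,j_K$ uniformly, and let the last $K$ be the coalition. Let $\Delta_i$ be the change in the value of $g$ in row $i$ when $j_0$ replaces $j_1$.

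Since $\rho\le\gamma^{l-1}$, summing (5) over the rows and using (2) gives
$$
\mathbb E\|\mathbf y-\mathbf s\|^2\le C\gamma N+\frac{DN}{100}\le\frac{DN}{10},\qquad
\mathbb E\sum_i\Delta_i^2\le\frac{C\gamma N}{K^2}. \tag{19}
$$
By Markov's inequality, the forgery is acceptable with probability at least $0.9$. Likewise, with probability at least $0.9$ the key is *good*, meaning that $\sum_i\mathbb E[\Delta_i^2\mid\text{key}]$ is at most ten times the second bound in (19). This property does not depend on the chosen users.

Condition on a good key, the host and the chosen users. Let $P$ be the law of $(\mathbf F,\mathbf y)$, and let $Q$ be its law when $j_0$ replaces $j_1$. The rows are independent, so (18) gives
$$
\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^{3/2}\le\prod_i\Big(1+\frac{100}D\,\mathbb E[\Delta_i^2\mid\text{key}]\Big)\le\exp\Big(\frac{C\gamma N}{DK^2}\Big)\le M^{1/16},
$$
provided $c$ is small. By Hölder's inequality,
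$$P(j_1\text{ is accused})\le M^{1/24}\,Q(j_1\text{ is accused})^{1/3}.$$

Now average over the users. In the experiment $Q$, given $j_0,j_2,\dots,j_K$, the index $j_1$ is uniform on $M-K$ values and independent of the detector's input. It is accused with probability at most $1/(M-K)$. By Jensen's inequality and symmetry, given a good key, some colluder is accused with probability at most
$$KM^{1/24}(M-K)^{-1/3}\le2M^{-1/24}.$$
The error probability is therefore at least $0.8-2M^{-1/24}$, which exceeds $3/4$ for large $K$. ∎

### Proof of Theorem V.2

Draw $j_0,\dots,j_K$ independently and uniformly. Within each row, the sampled entries are i.i.d. from the histogram of that row. The hypotheses give (2) for these histograms. Hence (19) holds, and the forgery is acceptable with probability at least $0.9$.

Let $P$ be the law of $(j_0,\dots,j_K,\mathbf y)$, and let $Q$ be its law when the forgery uses $j_0$ in place of $j_1$. By Jensen's inequality and (18), the divergence between two translates of $\mathfrak n$ at distance $x$ is at most $2\log(1+x^2)\le2x^2$. So $\mathrm{KL}(P\|Q)\le C\gamma N/(DK^2)$.

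Under $Q$, the list contains $j_1$ with probability at most $K/M$. The data processing inequality gives
$$P(j_1\text{ is listed})\log(M/K)\le\mathrm{KL}(P\|Q)+\log2.$$
The same bound holds for every draw, and $\log(M/K)\ge\frac34\log M$. ∎

### Proof of Theorem VI.1

*Step 1: Energy and correlation.* For $1\le k\le r$, we have $\sigma(\pi_k)^2=t^2R^k=R^{k-1}$. Laws in a stage $k<r$ thus have second moment at most $R^k$, and laws in stage $r$ have second moment at most $R^{r-1}$. Each stage contributes at most $1/(2l)$ to the expected energy of an entry, so the total is less than $1$.

Only stage $r$ contains laws with nonzero mean. If (8) fails, it contributes at most $\Omega_rt^2\le R^{-(l-1)}$ to $\mathbb E\,m(p_i)^2$. If (8) holds, its only such law is $\delta_t$, which has been replaced by $\delta_0$.

*Step 2: A bound on $S$.* Let $a(p,p')=\sum_x\sqrt{p(x)p'(x)}$. By Cauchy–Schwarz, $B_e\ge a(p,p')^{2K}$ for $e=(p,p')$. Also $B_e\le1$.

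Both $\pi_k$ and $\pi_{k+1}$ dominate the measure $(1-R^{-k})\delta_t$. Split off this common part and use the superadditivity of $a$. For a regular edge of stage $k$, this gives
$$a(p,p')\ge1-R^{-k}+R^{-k}\cos\frac{\pi}{2n_k}\ge1-\frac1{3K}.$$
Thus $B_e\ge1/3$. Since $R^k\le K$, we have $n_k\le3\sqrt{KR^{-k}}$, so the stage contributes at most $9n_k^2/\Omega_k\le162\,lK$ to $S$.

Under (8), the single edge of the last stage has $B_e\ge(1+R^{-r})^{-K}\ge R^{-1/2}$. It contributes at most $2lR^r\le2lK$. In all cases,
$$S\le162\,l^2K.$$
Since $|u_e|\le1$, we also have $|\Phi_i|\le4S$ and $\mathbb E\Phi_i^2\le4S$. The assumption $D\ge1/R$ gives $t\le\sqrt D$ and $\tau\le1/4$. Hence every factor of $Z_{\mathcal A}$ lies in $[1/2,3/2]$.

*Step 3: A telescoping identity.* For an edge $e$, direct calculation gives $\mathbb E_{P'}u_e=1-B_e=-\mathbb E_Pu_e$. Thus, for any function $\Psi$ on $\Xi^K$,
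$$
\operatorname{Cov}_P(u_e,\Psi)+\operatorname{Cov}_{P'}(u_e,\Psi)=B_e\big(\mathbb E_{P'}\Psi-\mathbb E_P\Psi\big).
$$
The edges form a chain from $\delta_0$ to $\delta_t$. Averaging over the key of row $i$ and over $\mathbf v\sim p_i^{\otimes K}$ therefore gives
$$\mathbb E[\Phi_i(\mathbf v)\Psi(\mathbf v)]=\Psi(t\mathbf 1)-\Psi(\mathbf 0). \tag{20}$$
Making the $\delta_t$ rows blank does not affect this identity, because covariances under a point mass vanish.

*Step 4: Innocent users.* Let $j$ be innocent. Condition on the key, the host, the forgery and all other fingerprints. The entries of $\mathbf f_j$ are still independent with laws $p_i$. So $Z_{\mathcal A\cup\{j\}}$ has conditional mean $Z_{\mathcal A}$ whenever $j\notin\mathcal A$ and $|\mathcal A|<K$.

The quantity $Z-Z(j)$ is fixed by the conditioning, and $Z(j)$ has conditional mean at most $M^{-4}(Z-Z(j))$. By Markov's inequality, $j$ is accused with probability at most $2M^{-3}$. Some innocent user is accused with probability at most $2M^{-2}$.

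*Step 5: One row of the forgery.* Pad the coalition to a set $\mathcal K$ of exactly $K$ users, whose extra copies the attack ignores. Let $J_i$ be the indicator that row $i$ is blank and $|y_i-s_i|\ge3\sqrt D$. Define the positive variable
$$X_i=\big(1+\kappa\psi(y_i-s_i)\Phi_i(\mathcal K)\big)^{-1}-2\kappa\tau J_i.$$

Suppose first that $y_i$ is a measurable function $y$ of the coalition's view of row $i$, which is $\mathbf x_i=s_i\mathbf 1+\mathbf v$ with $\mathbf v=(f_{i,j})_{j\in\mathcal K}$. For $s\sim\mathcal N(0,\varsigma^2)$, put
$$
\Psi(\mathbf v)=\mathbb E\,\psi\big(y(s\mathbf 1+\mathbf v)-s\big),\qquad
\zeta=\Pr\big(|y(s\mathbf 1)-s|\ge3\sqrt D\big).
$$
The densities of $s$ and $s+t$ differ in $L^1$ by at most $t/\varsigma\le\tau/4$. The difference $\psi(z+t)-\psi(z)$ is always nonnegative, and it equals $\tau$ when $|z|<3\sqrt D$. Hence
$$
\Psi(t\mathbf 1)\ge\mathbb E\,\psi\big(y(s\mathbf 1)-s+t\big)-\frac\tau4\ge\Psi(\mathbf 0)+\tau(1-\zeta)-\frac\tau4.
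$$
A row is blank with probability at least $1/2$, so $\mathbb EJ_i\ge\zeta/2$. Using (20) and the inequality $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, we get
$$
\mathbb EX_i\le1-\kappa\tau\Big(\frac34-\zeta\Big)+8\kappa^2S-\kappa\tau\zeta=1-\frac{\kappa\tau}2. \tag{21}
$$

*Step 6: Arbitrary attacks.* As in [8], we remove the restriction on $y_i$ by conditioning on the coalition's view. Let $H(\mathbf x,y)$ be the conditional mean of $X_i$ given $\mathbf x_i=\mathbf x$, when the output is the fixed number $y$. Given $\mathbf x$, only finitely many hosts are possible, and $H$ is lower semicontinuous in $y$. Its supremum over $y$ can therefore be taken over the rationals and approached by measurable rules. So (21) implies
$$\mathbb E\sup_yH(\mathbf x_i,y)\le1-\kappa\tau/2.$$

Given all the views, the hosts and keys of different rows are independent of one another and of the attack's randomness. For every attack it follows that
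$$\mathbb E\prod_iX_i=\mathbb E\prod_iH(\mathbf x_i,y_i)\le e^{-N\kappa\tau/2}.$$

If $Z_{\mathcal K}\ge M^{4K}$, then $Z\ge2$, because $Z_\emptyset=1$. In that case $\sum_jZ(j)\ge Z-1\ge Z/2$, so someone is accused. Abstention thus implies $Z_{\mathcal K}<M^{4K}$. An acceptable forgery has $\sum_iJ_i\le N/9$. Since $\Phi_i=0$ on blank rows, abstention on an acceptable forgery implies
$$
\prod_iX_i=Z_{\mathcal K}^{-1}(1-2\kappa\tau)^{\sum_iJ_i}\ge M^{-4K}e^{-N\kappa\tau/4}.
$$
By Markov's inequality, this has probability at most $M^{4K}e^{-N\kappa\tau/4}$. Finally, $\kappa\tau=1/(512DRS)$ and $S\le162\,l^2K$, so the assumed length makes this probability at most $M^{-2}$. Together with Step 4, the error probability is at most $3M^{-2}$. ∎
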